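\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dom}{\operatorname{dom}}

\begin{document}

\title{The logarithmic price of $\eps$-enlargements in an inexact
Douglas-Rachford method for convex minimization with a Lipschitz term}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The inexact Douglas-Rachford splitting (DRS) method of Alves and Geremia may
replace one operator by its $\eps$-enlargement, and its ergodic residuals are
$\mathcal O(1/j)$ after $j$ extragradient steps. We show that this rate does not
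extend to function values. For minimizing $f+g$, with $f$ closed convex and $g$
convex and $M$-Lipschitz, the worst-case ergodic rate over all admissible errors is
$\Theta(\ln j/j)$. The lower bound holds in $\R^3$, when the initial distance is at
most $M$ times the scaling parameter, and it holds for every rule that computes an
output from the run. The logarithm disappears if the errors are
$\eps$-subgradients, and also if $f=0$.
We then consider all methods that know $f$ and see $g$ only through inexact
resolvents with a fixed tolerance $\delta$, without function values. If
$\dom f$ lies in a ball of radius $R\ge\delta/M$ in dimension $n$, the best accuracy
that they can guarantee is
$\delta\,(\ln\min\{n,MR/\delta\}+\mathcal O(1))$. With $\eps$-subgradients it is at
most $\delta$ in every dimension.
\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{align}\label{eq:prob}
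 \Phi^*:=\min_{x\in\HH}\ \Phi(x),\qquad \Phi:=f+g,
\end{align}
on a real Hilbert space $\HH$, where $f$ is proper, closed and convex, and $g$ is
convex and $M$-Lipschitz. It is the monotone inclusion $0\in A(x)+B(x)$ with
$A=\partial f$ and $B=\partial g$. We determine how much accuracy in $\Phi$ is lost
when the resolvent of $B$ is approximated by means of the enlargement $B^\eps$.

\subsection{The inexact DRS method of Alves and Geremia}

The DRS method \cite{LM} alternates the resolvents of $\gamma B$ and $\gamma A$,
where $\gamma>0$. Eckstein and Yao \cite{EY} derived a relative-error version from
the hybrid proximal extragradient (HPE) method \cite{SS}. It relaxes the equation in
the resolvent system $b\in B(x)$, $\gamma b+x=z$. Alves and Geremia \cite{AG} relax
the inclusion as well, and ask only for a triple $(x,b,\eps)$, $\eps\ge0$, with
\begin{align}\label{eq:oracle}
 b\in B^{\eps}(x),\qquad \norm{\gamma b+x-z}^2+2\gamma\eps\le\tau .
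\end{align}
They prove that the averages of $j$ extragradient steps satisfy the optimality
conditions with residuals and enlargement parameters of order $1/j$
\cite[Proposition 3.3]{AG}.

\subsection{Enlargements and $\eps$-subgradients}

For the exact method, the objective error at the average is also $\mathcal O(1/j)$
\cite{DY}. The usual proof of such a bound averages subgradient inequalities, and it
extends to $\eps$-subgradients. It does not extend to \eqref{eq:oracle}, because
$(\partial g)^\eps$ can be strictly larger than $\partial_\eps g$ \cite{BIS,MT}.
This raises two questions. Can the ergodic bound of \cite{AG} be strengthened to an
$\mathcal O(1/j)$ bound on function values? And can another method make better use
of \eqref{eq:oracle}?

\subsection{The main results of this work}

Section \ref{sec:rate} answers the first question negatively. Let $d$ bound the
initial distance to a fixed point of the DRS iteration, and let $\sigma\in(0,1)$ be
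the relative-error parameter. For $d\le\gamma M$ and $j\to\infty$, the worst-case
ergodic objective error lies between
\[
 \frac{\sigma^2}{12}\cdot\frac{d^2\ln j}{\gamma j}
 \qquad\text{and}\qquad
 \Big(\frac{\sigma^2}{2(1-\sigma^2)}+o(1)\Big)\frac{d^2\ln j}{\gamma j}
\]
(Theorems \ref{th:upper} and \ref{th:lower}). The worst case is over problems and
over the errors that the method accepts, and no postprocessing of the run avoids the
lower bound. The loss needs both ingredients that \cite{AG} combines. Splitting
without enlargements has rate $\mathcal O(1/j)$. So do enlargements without
splitting, that is, the case $f=0$, for every $\sigma<1$.

Section \ref{sec:floor} answers the second question. We allow any method that knows
$f$, with $\dom f$ in a ball of radius $R$, and that learns about $g$ only from
finitely many solutions of \eqref{eq:oracle} with a fixed $\tau$. Put
$\delta:=\tau/(2\gamma)$, $n:=\dim\HH$ and $N:=\min\{n,MR/\delta\}$. If $N\ge1$,
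the best objective error that such a method can guarantee lies between
\[
 \delta\ln(1+N/3)\qquad\text{and}\qquad \delta\ln(14N)
\]
(Theorem \ref{th:floor}). With $\partial_\eps g$ in place of $B^\eps$ it is at most
$\delta$. Thus the enlargement makes the attainable accuracy depend on the
dimension, however many calls are made. Our method for the bound $\delta\ln(14n)$
uses exponentially many calls. Theorem \ref{th:poly} attains
$\mathcal O(\delta\ln(2n))$ with a number of calls polynomial in $n$ and
$(R+\gamma M)^2/\tau$.

\subsection{The closest related works}

The residual complexity of the HPE method is due to Monteiro and Svaiter \cite{MS}.
Later relative-error DRS methods appear in \cite{ALN,Sva}, and several notions of
inexact proximal map are studied in \cite{LV}. Function-value analyses of inexact
methods, such as \cite{DGN,SLB}, assume an approximate subgradient inequality and
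give bounds that do not depend on the dimension. For exact methods, Chen et al.\
\cite{CSYZZ} recently showed that the $\mathcal O(1/j)$ ergodic certificate of the
ADMM does not give that rate for the KKT residual, and Liu and Hu \cite{LH} studied
last-iterate objective bounds for DRS. We know of no earlier lower bound that
separates enlargement errors from $\eps$-subgradient errors in rate or in attainable
accuracy.

Several of our tools are classical. The function $-\ln t$ is a standard example in
the theory of enlargements \cite{BI,BIS}, and two lines at a small angle are a
standard slow instance for DRS \cite{DY}. The integration in Lemmas \ref{lm:log} and
\ref{lm:gap} and the example in Proposition \ref{pr:simplex} follow familiar
estimates for logarithmic barriers \cite{NN}. Theorem \ref{th:poly} adapts the
shallow-cut rounding technique \cite{GLS}. A logarithm of the dimension also appears
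in the Hyers-Ulam stability of convex functions \cite{CP}, where the perturbation is
in the function values.

\section{Preliminaries and background}

\subsection{Notation and $\eps$-enlargements}

We write $\iota_K$ and $N_K$ for the indicator function and the normal cone of a
closed convex set $K$. \emph{Weights} are nonnegative numbers with sum one. The
$\eps$-enlargement of $B=\partial g$ is
\[
 B^\eps(x):=\{b\in\HH \mid \inner{x-y}{b-u}\ge-\eps\ \text{ whenever } u\in B(y)\}.
\]
It contains $\partial_\eps g(x)$. We use the following part of the transportation
formula.

\begin{proposition}[{\cite[Theorem 2.3]{BSS}}]\label{pr:tf}
Let $b_i\in B^{\eps_i}(x_i)$ for finitely many $i$, let $\lambda_i$ be weights and
let $\bar x=\sum_i\lambda_ix_i$. Then
$\sum_i\lambda_i\big(\eps_i+\inner{x_i-\bar x}{b_i}\big)\ge0$.
\end{proposition}

Taking two points and optimizing the weights gives
\begin{align}\label{eq:pair}
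 \inner{x_1-x_2}{b_1-b_2}\ge-\big(\sqrt{\eps_1}+\sqrt{\eps_2}\big)^2 .
\end{align}

\begin{lemma}\label{lm:log}
If $b\in B^\eps(x)$, then for all $p\in\HH$ and $s\in(0,1]$,
\[
 g(x)-g(p)-\inner{b}{x-p}\le\eps\ln(1/s)+2sM\norm{x-p}.
\]
\end{lemma}
\begin{proof}
The definition of $B^\eps$ with $y=x+tb$ gives $\norm b^2\le M\norm b+\eps/t$ for all
$t>0$. Hence $\norm b\le M$. Choose $u_t\in\partial g(x+t(p-x))$. The left-hand side
equals $\int_0^1\inner{u_t-b}{x-p}\,dt$. The integrand is at most $2M\norm{x-p}$ and
at most $\eps/t$. Use the first bound on $(0,s)$ and the second on $(s,1)$.
\end{proof}

\subsection{The inexact DRS method}

For problem \eqref{eq:prob}, Algorithm 3 of \cite{AG} takes the following form.

\medskip\noindent
\fbox{\begin{minipage}{0.97\linewidth}
{\bf Algorithm 1. The inexact DRS method for (\ref{eq:prob})}
\begin{itemize}
\item[(0)] Choose $z_0\in\HH$, $\gamma,\tau_0>0$ and $\sigma,\theta\in(0,1)$. Repeat
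steps 1--3 for $k=1,2,\dots$
\item[(1)] Find any $(x_k,b_k,\eps_k)$ satisfying \eqref{eq:oracle} with
$z=z_{k-1}$ and $\tau=\tau_{k-1}$.
\item[(2)] Find $y_k$ and $a_k\in\partial f(y_k)$ with $\gamma a_k+y_k=x_k-\gamma b_k$.
\item[(3)] Put $e_k:=\gamma b_k+x_k-z_{k-1}$ and $r_k:=\norm{\gamma b_k+y_k-z_{k-1}}$. If
\begin{align}\label{eq:test}
 \norm{e_k}^2+2\gamma\eps_k\le\sigma^2r_k^2,
\end{align}
take the \emph{extragradient step} $z_k=z_{k-1}-\gamma(a_k+b_k)$, $\tau_k=\tau_{k-1}$.
Otherwise take the \emph{null step} $z_k=z_{k-1}$, $\tau_k=\theta\tau_{k-1}$.
\end{itemize}
\end{minipage}}
\medskip

Null steps do not move $z_k$. We therefore discard them and number the extragradient
steps $1,2,\dots$ The averages of $x_1,\dots,x_j$ and of $y_1,\dots,y_j$ are denoted
by $\bar x_j$ and $\bar y_j$. The next identity is the usual starting point of HPE
analyses, and it does not use \eqref{eq:test}.

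\begin{lemma}\label{lm:id}
For $p,u\in\HH$ and $w=p+\gamma u$, every extragradient step satisfies
\[
 \norm{z_{k-1}-w}^2-\norm{z_k-w}^2=r_k^2-\norm{e_k}^2
 +2\gamma\big[\inner{y_k-p}{a_k}+\inner{x_k-p}{b_k}+\inner{u}{y_k-x_k}\big].
\]
\end{lemma}
\begin{proof}
Let $\tilde z=y_k+\gamma b_k$. We have $z_{k-1}-z_k=\gamma(a_k+b_k)=x_k-y_k$ and
$\tilde z-z_k=e_k$. The left-hand side equals
$r_k^2-\norm{e_k}^2+2\inner{\tilde z-w}{z_{k-1}-z_k}$, and
\[
 \inner{\tilde z-w}{z_{k-1}-z_k}=\gamma\inner{y_k-p}{a_k+b_k}+\gamma\inner{b_k-u}{x_k-y_k}.
 \qedhere
\]
\end{proof}

\section{The iteration complexity of the inexact DRS method in function values}
\label{sec:rate}

In this section we assume:
\begin{itemize}
\item[(A1)] $f$ is proper, closed and convex, and $g:\HH\to\R$ is convex and
$M$-Lipschitz;
\item[(A2)] there are $x^*$ and $b^*\in\partial g(x^*)$ with $-b^*\in\partial f(x^*)$
such that $z^*:=x^*+\gamma b^*$ satisfies $\norm{z_0-z^*}\le d$.
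\end{itemize}
The least such $d$ is the quantity $d_{0,\gamma}$ of \cite{AG}. We put
$\chi:=1-\sigma^2$ and write $C_\sigma$ for constants that depend only on $\sigma$.

\subsection{Upper bounds}

Define
\begin{align*}
 \ell_k&:=f(y_k)+g(x_k)-\Phi^*+\inner{b^*}{y_k-x_k},\\
 \xi_k&:=g(x_k)-g(x^*)-\inner{b_k}{x_k-x^*}-\eps_k .
\end{align*}

\begin{proposition}\label{pr:basic}
Every run of Algorithm 1 satisfies
\begin{gather}
 \sum_kr_k^2\le\frac{d^2}{\chi},\qquad
 \sum_k\eps_k\le\frac{\sigma^2d^2}{2\gamma\chi},\label{eq:sums}\\
 j\big(\Phi(\bar y_j)-\Phi^*\big)-4Md\ \le\ \sum_{k=1}^j\ell_k\ \le\
 \frac{d^2}{2\gamma}+\sum_{k=1}^j\xi_k,\label{eq:ell}\\
 \xi_k\le\eps_k\ln(1/s)+4sMd/\sqrt\chi\qquad\text{for all } s\in(0,1].\label{eq:xi}
\end{gather}
\end{proposition}
\begin{proof}
Let $\Theta_k$ be the bracket in Lemma \ref{lm:id} for $(p,u)=(x^*,b^*)$. By
\eqref{eq:test},
\[
 \norm{z_{k-1}-z^*}^2-\norm{z_k-z^*}^2\ge\chi r_k^2+2\gamma(\Theta_k+\eps_k).
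\]
We have $\Theta_k=\inner{y_k-x^*}{a_k+b^*}+\inner{x_k-x^*}{b_k-b^*}\ge-\eps_k$. This
gives $\norm{z_k-z^*}\le d$ and, with \eqref{eq:test}, both bounds in
\eqref{eq:sums}.

The subgradient inequality for $f$ gives $\Theta_k+\eps_k\ge\ell_k-\xi_k$, which
proves the second inequality in \eqref{eq:ell}. By convexity and $\norm{b^*}\le M$,
the average of $\ell_1,\dots,\ell_j$ is at least
$\Phi(\bar y_j)-\Phi^*-2M\norm{\bar x_j-\bar y_j}$. Since
$j\norm{\bar x_j-\bar y_j}=\norm{z_0-z_j}\le2d$, the first inequality follows.

Finally, $(x_k-x^*)+\gamma(b_k-b^*)=z_{k-1}-z^*+e_k$. Taking squared norms,
\[
 \norm{x_k-x^*}^2\le(d+\norm{e_k})^2+2\gamma\eps_k\le(d+r_k)^2\le4d^2/\chi .
\]
Lemma \ref{lm:log} now gives \eqref{eq:xi}.
\end{proof}

With $s=1/j$ we obtain
\begin{align}\label{eq:ellsum}
 \sum_{k=1}^j\ell_k\le\frac{d^2}{2\gamma}\Big(1+\frac{\sigma^2}{\chi}\ln j\Big)
 +\frac{4Md}{\sqrt\chi}.
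\end{align}
When $f=0$, the extragradient steps are steps of the HPE method for $\partial g$. In
that case the numbers $r_k$ decay faster than \eqref{eq:sums} requires.

\begin{proposition}\label{pr:tail}
If $f=0$, then $\sum_kr_k^2\ln k\le C_\sigma(d^2+\gamma Md)$.
\end{proposition}
\begin{proof}
The proof is given in Subsection \ref{sec:tail}.
\end{proof}

\begin{theorem}[ergodic rate in function values]\label{th:upper}
Assume \emph{(A1)} and \emph{(A2)}, and consider any run of Algorithm 1 with at least
$j$ extragradient steps.
\begin{itemize}
\item[\emph{(a)}] We have
\[
 \Phi(\bar y_j)-\Phi^*\le\frac{d^2}{2\gamma j}\Big(1+\frac{\sigma^2}{1-\sigma^2}\ln j\Big)
 +\frac{8Md}{j\sqrt{1-\sigma^2}} .
\]
\item[\emph{(b)}] If $b_k\in\partial_{2\eps_k}g(x_k)$ for all $k$, the same bound
holds with $1$ in place of $\ln j$.
\item[\emph{(c)}] If $f=0$, then $\Phi(\bar y_j)-\Phi^*\le C_\sigma(d^2/\gamma+Md)/j$.
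\end{itemize}
\end{theorem}
\begin{proof}
Part (a) follows from \eqref{eq:ell} and \eqref{eq:ellsum}. In (b) we have
$\xi_k\le\eps_k$, so \eqref{eq:sums} and \eqref{eq:ell} suffice. For (c), use
\eqref{eq:xi} with $s=k^{-2}$. It gives
$\xi_k\le\gamma^{-1}r_k^2\ln k+4Md/(k^2\sqrt\chi)$. Now apply \eqref{eq:ell} and
Proposition \ref{pr:tail}.
\end{proof}

\subsection{A matching lower bound}

The example has two independent parts. A slow rotation in a plane keeps $r_k^2$ of
order $1/j$, so \eqref{eq:test} accepts $\eps_k$ of that order. This error is used to
hold a third coordinate at a point whose objective error is of order $\ln j/j$.

\begin{theorem}[lower bound for every output rule]\label{th:lower}
Let $d,\gamma,\tau_0>0$, $\sigma\in(0,1)$ and $j\ge\max\{2,d^2/\tau_0\}$. There are a
point $z_0\in\R^3$, the indicator function $f$ of a plane, and convex
$(d/\gamma)$-Lipschitz functions $g_+,g_-$ with the following properties. Both
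problems $\Phi_\pm=f+g_\pm$ satisfy \emph{(A2)} and have optimal value $0$. They have
a common run of Algorithm 1 that consists of $j$ extragradient steps. Moreover,
\begin{align}\label{eq:lower}
 \Phi_\pm(\bar y_j)\ge\frac{\sigma^2d^2\ln j}{12\gamma j},
 \qquad
 \max\{\Phi_+(x),\Phi_-(x)\}\ge\frac{\sigma^2d^2\ln j}{12\gamma j}
 \quad\text{for all }x\in\R^3 .
\end{align}
Hence any point computed from $f$ and the run has at least this error on one of the
two problems.
\end{theorem}
\begin{proof}
Write points of $\R^3$ as $(p,t)\in\mathbb C\times\R$. Put $\alpha=d/\sqrt2$ and
$\eta=\sigma^2\alpha^2/(6j)$. Let $\zeta=\cos\omega+i\sin\omega$, where
$\omega\in(0,\pi/2)$ and $\sin^2\omega=1/j$. Let $h:\R\to\R$ be the convex function
that vanishes on $[\alpha,\infty)$ and has
\[
 h'(t)=-\alpha\quad(t\le\eta/\alpha),\qquad h'(t)=-\eta/t\quad(\eta/\alpha\le t<\alpha).
\]
Since $tu\ge-\eta$ whenever $u\in\partial h(t)$, we have $0\in(\partial h)^\eta(0)$.
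Also $h(0)=\eta(1+\ln(\alpha^2/\eta))\ge\eta\ln j$. Define
\[
 f=\iota_{\zeta\R\times\R},\qquad
 \gamma g_\pm(p,t)=\alpha|\operatorname{Im}p|+h(\pm t),\qquad z_0=(\alpha,0).
\]
The functions $g_\pm$ are $(d/\gamma)$-Lipschitz and the optimal values are $0$.
Condition (A2) holds with $x^*=(0,\pm\alpha)$ and $b^*=0$.

Suppose that $z_{k-1}=(p,0)$ with $|p|\le\alpha$. In step 1 choose
\[
 x_k=(\operatorname{Re}p,0),\qquad \gamma b_k=(i\operatorname{Im}p,0),\qquad
 \gamma\eps_k=\eta .
\]
The first component of $\gamma b_k$ is a subgradient of $\alpha|\operatorname{Im}(\cdot)|$
at $\operatorname{Re}p$. So $b_k\in(\partial g_\pm)^{\eps_k}(x_k)$ for both signs.
Further, $e_k=0$ and $2\eta\le\tau_0$. Step 2 projects $(\bar p,0)$ onto the plane and
gives $y_k=((\bar p+\zeta^2p)/2,0)$. Thus $r_k=|p|\sin\omega$, and an extragradient
step leads to $z_k=(p\,\zeta\cos\omega,0)$. By induction, for $k\le j$,
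\[
 \sigma^2r_k^2=\frac{\sigma^2\alpha^2}{j}\Big(1-\frac1j\Big)^{k-1}
 \ge\frac{\sigma^2\alpha^2}{3j}=2\gamma\eps_k ,
\]
and \eqref{eq:test} holds at each of these steps.

We have $\gamma\Phi_\pm(p,t)\ge h(\pm t)$, and $h$ is nonincreasing. The last
coordinate of $\bar y_j$ is $0$. This proves \eqref{eq:lower}.
\end{proof}

The problem above depends on $j$. In infinite dimension, a single problem already
violates the rate $\mathcal O(1/j)$.

\begin{corollary}\label{cor:fixed}
Fix the parameters of Algorithm 1 and positive numbers $\kappa_j\to0$. There are a
problem on $\ell^2$ satisfying \emph{(A1)} and \emph{(A2)}, and a run without null
steps, such that $\Phi(\bar y_j)-\Phi^*\ge\kappa_j\ln j/j$ for infinitely many $j$.
\end{corollary}
\begin{proof}
For $m\ge1$ let $d_m=2^{-m}$. Choose increasing integers $j_m\ge\max\{2,1/\tau_0\}$
with $\kappa_{j_m}\le\sigma^2d_m^2/(12\gamma)$. Take the Hilbert direct sum of the
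problems $\Phi_+$ of Theorem \ref{th:lower} for $(d_m,j_m)$. In block $m$ we have
$0\le g_+(0)\le d_m^2/\gamma$, and $\sum d_m^2<1$. So (A1) and (A2) hold with
$M=1/\gamma$ and $d=1$.

In block $m$, use the run above for $j_m$ steps and exact resolvents afterwards. Let
$\eps_k$ be the sum of the blockwise values. Then
$2\gamma\eps_k\le\sum d_m^2/j_m\le\tau_0$, and \eqref{eq:test} holds because it holds
in every block. The blockwise objective errors are nonnegative, so block $m$ gives the
claim for $j=j_m$.
\end{proof}

\noindent{\bf Remarks.}
\begin{enumerate}
\item Without the Lipschitz assumption there is no finite bound. Replace $h$ by the
function equal to $\eta\max\{0,\ln(\alpha/t)\}$ for $t>0$ and to $+\infty$ for
$t\le0$. The same run is admissible, and the left-hand sides in \eqref{eq:lower}
become $+\infty$.
\item Theorem \ref{th:lower} concerns the errors that Algorithm 1 permits. A
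particular inner solver may produce better ones. For example, let $g=g_1+g_2$ with
$g_1,g_2$ convex and $\nabla g_2$ being $L$-Lipschitz. Applied to $\partial g_1$ and
the cocoercive operator $\nabla g_2$, the inner solver of \cite[Algorithm 5]{AG}
returns $b\in\partial g_1(x)+\nabla g_2(x')$ and $\eps=L\norm{x-x'}^2/4$ for some
$x'$. Then $b\in\partial_{2\eps}g(x)$, and Theorem \ref{th:upper}(b) applies.
\end{enumerate}

\subsection{Proof of Proposition \ref{pr:tail}}\label{sec:tail}

Let $f=0$. Then $a_k=b^*=0$ and $\ell_k=g(x_k)-\Phi^*\ge0$. Also
$\norm{x_k-z_{k-1}}=r_k$ and $\norm{x_k-z_k}=\norm{e_k}\le r_k$. If there are only
finitely many extragradient steps, append exact ones. Lemma \ref{lm:id} with $u=0$
gives
\begin{align}\label{eq:fejer}
 \norm{z_{k-1}-p}^2-\norm{z_k-p}^2\ge\chi r_k^2+2\gamma\big(\inner{x_k-p}{b_k}+\eps_k\big)
 \qquad(p\in\HH).
\end{align}
Fix an integer $w\ge1$, and put $h_t:=\gamma\ell_{t+1}+r_{t+1}^2$ for $t\ge0$.

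\emph{Step 1: displacement over $w$ steps.} Take $p=x_{t+1}$ and $\ell=\ell_{t+1}$, so
that $0\in\partial_\ell g(p)$. By \eqref{eq:pair} and $2\gamma\eps_k\le r_k^2$, the
right-hand side of \eqref{eq:fejer} is at least
\[
 \chi r_k^2-2r_k\sqrt{2\gamma\ell}-2\gamma\ell\ge-4\gamma\ell/\chi .
\]
Since $\norm{z_t-p}=r_{t+1}$, we get
$\norm{z_{t+s}-p}^2\le r_{t+1}^2+4s\gamma\ell/\chi$. Hence
\begin{align}\label{eq:disp}
 \norm{z_{t+s}-z_t}^2\le8wh_t/\chi\qquad(0\le s\le w).
\end{align}

\emph{Step 2: a sliding window.} Define
\[
 Q_t=\sum_{k=t+1}^{t+w}r_k^2,\qquad c_t=\frac1w\sum_{k=t}^{t+w-1}z_k,\qquad
 V_t=\sum_{k=t}^{t+w-1}\norm{z_k-c_t}^2,\qquad \Delta_t=z_t-z_{t+w}.
\]
Expanding the squares gives
$V_t-V_{t+1}=\inner{\Delta_t}{z_t+z_{t+w}-c_t-c_{t+1}}$. Now let $p$ be the average of
$x_{t+1},\dots,x_{t+w}$. Then
\[
 \norm{c_t+c_{t+1}-2p}\le\frac1w\sum_{k=t+1}^{t+w}\norm{z_{k-1}+z_k-2x_k}\le2\sqrt{Q_t/w}.
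\]
Sum \eqref{eq:fejer} over $t<k\le t+w$ and use Proposition \ref{pr:tf}:
\[
 \chi Q_t\le\inner{\Delta_t}{z_t+z_{t+w}-2p}\le V_t-V_{t+1}+2\norm{\Delta_t}\sqrt{Q_t/w}.
\]
The last term is at most $\chi Q_t/2+2\norm{\Delta_t}^2/(\chi w)$. Therefore, by
\eqref{eq:disp},
\begin{align}\label{eq:window}
 \frac\chi2Q_t\le V_t-V_{t+1}+\frac{16h_t}{\chi^2},\qquad
 V_t\le\sum_{s=0}^{w-1}\norm{z_{t+s}-z_t}^2\le\frac{8w^2h_t}{\chi}.
\end{align}

\emph{Step 3: summation.} Let $m\ge1$, $w=\lceil\sqrt m\,\rceil$ and
$H=\sum_{t<4m}h_t$. By \eqref{eq:sums} and \eqref{eq:ellsum},
$H\le C_\sigma(d^2+\gamma Md)\ln(4m)$. Choose $t_0<m$ with $h_{t_0}\le H/m$, and sum
\eqref{eq:window} over $t_0\le t<4m$. Each index $k\in(2m,4m]$ lies in $w$ of these
windows, and $w^2\le4m$. So
\[
 \frac{\chi w}{2}\sum_{2m<k\le4m}r_k^2\le V_{t_0}+\frac{16H}{\chi^2}\le\frac{48H}{\chi^2}.
\]
Thus $\sum_{2m<k\le4m}r_k^2\ln k\le C_\sigma(d^2+\gamma Md)\ln^2(4m)/\sqrt m$. Sum over
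$m=1,2,4,\dots$, and use \eqref{eq:sums} for $k\le2$. \qed

\section{The best accuracy attainable from inexact resolvents}\label{sec:floor}

Fix $\gamma,\tau,M,R>0$. Put $\delta:=\tau/(2\gamma)$ and
$n:=\dim\HH\in\{1,2,\dots,\infty\}$. In this section we assume (A1) and
\begin{itemize}
\item[(B1)] $\dom f$ is contained in the ball $\mathbb B_R=\{x:\norm x\le R\}$, and
$MR\ge\delta$.
\end{itemize}
A \emph{$\tau$-oracle} for $g$ is any map $z\mapsto(x,b,\eps)$ that satisfies
\eqref{eq:oracle}. A \emph{method} knows $f$ and the constants above, calls the oracle
finitely many times, and returns a point $\hat x$. It may be adaptive and randomized.
Computations that do not involve $g$ are free. The method has no other access to $g$;
in particular, like Algorithm 1, it does not see values of $g$.

Let $\mathcal E$ be the infimum, over all methods, of the worst-case expected value of
$\Phi(\hat x)-\Phi^*$. The worst case is over $f$, $g$ and the oracle.

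\begin{theorem}[attainable accuracy]\label{th:floor}
Under \emph{(A1)} and \emph{(B1)}, with $N:=\min\{n,MR/\delta\}$,
\[
 \delta\ln(1+N/3)\ \le\ \mathcal E\ \le\ \delta\ln(14N).
\]
If the oracles must also satisfy $b\in\partial_\eps g(x)$, the corresponding infimum is
at most $\delta$.
\end{theorem}

The theorem follows from Propositions \ref{pr:simplex}, \ref{pr:dr} and
\ref{pr:helly} below.

\subsection{Indistinguishable functions on a simplex}

\begin{proposition}\label{pr:simplex}
$\mathcal E\ge\delta\ln(1+N/3)$.
\end{proposition}
\begin{proof}
Let $m=\lceil N\rceil\le n$. Let $K$ be a regular simplex centered at $0$, with
vertices $v_0,\dots,v_m$ of norm $R$. Its barycentric coordinates
$\lambda_i(x)=(1+m\inner{v_i}{x}/R^2)/(m+1)$ are $(1/R)$-Lipschitz. Put
$s=\delta/(MR)\le1/N$. The convex functions $h_i=-\delta\ln(\lambda_i+s)$ are
$M$-Lipschitz on $K$. Take $f=\iota_{\mathbb B_R}$, and define the convex
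$M$-Lipschitz functions
\[
 g_i(x)=\min_{p\in K}\{h_i(p)+M\norm{x-p}\}\quad(0\le i\le m),\qquad
 g_*(x)=\min_{q\in K}M\norm{x-q}.
\]

We claim that $\partial g_*(x)\subset(\partial g_i)^\delta(x)$ for all $x$ and $i$.
Let $b\in\partial g_*(x)$ and $u\in\partial g_i(y)$. Let $q$ and $p$ attain the minima
that define $g_*(x)$ and $g_i(y)$. By the subdifferential rule for an exact infimal
convolution,
\[
 b\in N_K(q)\cap\partial(M\norm\cdot)(x-q),\qquad
 u\in\big(\nabla h_i(p)+N_K(p)\big)\cap\partial(M\norm\cdot)(y-p).
\]
Monotonicity of $\partial(M\norm\cdot)$ and then of $N_K$ gives
\[
 \inner{x-y}{b-u}\ge\inner{q-p}{b-u}\ge-\inner{q-p}{\nabla h_i(p)}
 =\delta\,\frac{\lambda_i(q)-\lambda_i(p)}{\lambda_i(p)+s}\ge-\delta .
\]
This proves the claim. Hence the exact resolvent of $\gamma\partial g_*$, reported
with $\eps=\delta$, is a $\tau$-oracle for every $g_i$. With this oracle, the
distribution of $\hat x$ does not depend on $i$.

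Let $q$ be the projection of $\hat x$ onto $K$. For $p\in K$ we have
$h_i(p)+M\norm{\hat x-p}\ge h_i(p)+M\norm{q-p}\ge h_i(q)$, so $g_i(\hat x)\ge h_i(q)$.
Also $\min(f+g_i)\le h_i(v_i)=-\delta\ln(1+s)$. Since $\sum_i\lambda_i(q)=1$, Jensen's
inequality shows that the error of $\hat x$, averaged over $i$, is at least
\[
 \delta\ln\frac{1+s}{\frac1{m+1}+s}\ \ge\
 \delta\ln\frac{1+\frac1N}{\frac1{N+1}+\frac1N}\ =\
 \delta\ln\Big(1+\frac{N^2}{2N+1}\Big)\ \ge\ \delta\ln(1+N/3).\qedhere
\]
\end{proof}

\noindent{\bf Remark.} The claim in this proof does not involve $\gamma$. So the lower
bound persists if the method chooses a new $\gamma$ at each call, with
$\tau=2\gamma\delta$.

\subsection{The DRS method with a fixed tolerance}

Let $\psi$ be proper, closed and convex, with $\dom\psi\subset\mathbb B_R$. The Minty
gap of $\Psi:=\psi+g$ is the convex function
\[
 \Gamma_\psi(p):=\sup\{\psi(p)-\psi(y)+\inner{u}{p-y}\mid y\in\dom\psi,\ u\in\partial g(y)\}.
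\]

\begin{lemma}\label{lm:gap}
Let $\Gamma_\psi(p)\le\eta$ with $\eta>0$. Let $x\in\dom\psi$ and $y_t=p+t(x-p)$. Then
\begin{itemize}
\item[\emph{(a)}] $\Psi(y_s)-\Psi(y_t)\le\eta\ln(t/s)$ for $0<s\le t\le1$;
\item[\emph{(b)}] $\Psi(p)-\Psi(x)\le\eta+\eta\ln\big(1+2M\norm{p-x}/\eta\big)$.
\end{itemize}
\end{lemma}
\begin{proof}
The function $t\mapsto\psi(y_t)$ is finite, closed and convex on $[0,1]$, hence
absolutely continuous. Choose $u_t\in\partial g(y_t)$. By assumption,
\begin{align}\label{eq:ray}
 \psi(p)-\psi(y_t)+t\inner{u_t}{p-x}\le\eta .
\end{align}
For almost every $t$, convexity gives $\psi(p)-\psi(y_t)\ge-t\frac d{dt}\psi(y_t)$, and
so $-t\frac d{dt}\Psi(y_t)\le\eta$. This proves (a).

For (b), let $\omega(t)=\psi(p)-\psi(x)+\inner{u_t}{p-x}$, so that
$\int_0^1\omega=\Psi(p)-\Psi(x)$. Since $\psi(p)-\psi(y_t)\ge t(\psi(p)-\psi(x))$,
\eqref{eq:ray} gives $\omega(t)\le\eta/t$. Also
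$\omega(t)\le\omega(1)+2M\norm{p-x}\le\eta+2M\norm{p-x}$. Integrate the smaller of the
two bounds.
\end{proof}

\begin{proposition}\label{pr:dr}
Run Algorithm 1 from $z_0=0$ with $\psi$ in place of $f$. Use a $\tau$-oracle in step
1, and always take the extragradient step. Then
\begin{align}\label{eq:drgap}
 \Gamma_\psi(\bar y_j)\le\delta_j:=\delta+\frac{(R+\gamma M)^2}{2\gamma j}.
\end{align}
If $b_k\in\partial_{\eps_k}g(x_k)$ for all $k$, then also
$\Psi(\bar y_j)-\min\Psi\le\delta_j$. Moreover, $\mathcal E\le\delta\ln(14MR/\delta)$.
\end{proposition}
\begin{proof}
Let $p\in\dom\psi$ and $\norm u\le M$. Sum the identity of Lemma \ref{lm:id}, and use
$\norm{e_k}^2+2\gamma\eps_k\le\tau$ and $a_k\in\partial\psi(y_k)$. This gives
\[
 \frac1j\sum_{k=1}^j\big[\psi(y_k)-\psi(p)+\inner{x_k-p}{b_k}+\eps_k+\inner u{y_k-x_k}\big]
 \le\delta_j .
\]
If $u\in\partial g(p)$, then $\inner{x_k-p}{b_k}+\eps_k\ge\inner{x_k-p}{u}$, and
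convexity of $\psi$ gives \eqref{eq:drgap}. If the $b_k$ are $\eps_k$-subgradients, then
$\inner{x_k-p}{b_k}+\eps_k\ge g(x_k)-g(p)$. The choice $u\in\partial g(\bar y_j)$ then
gives $\Psi(\bar y_j)-\Psi(p)\le\delta_j$.

Finally, take $\psi=f$, apply Lemma \ref{lm:gap}(b) and let $j\to\infty$. We get
$\mathcal E\le\delta+\delta\ln(1+4MR/\delta)$. This is at most $\delta\ln(14MR/\delta)$
because $MR\ge\delta$.
\end{proof}

\subsection{An upper bound in terms of the dimension}

\begin{proposition}\label{pr:helly}
If $n<\infty$, then $\mathcal E\le\delta\ln(256n/27)$.
\end{proposition}
\begin{proof}
Let $\nu>0$ and $\delta'=\delta+\nu^2/(2\gamma)$. Call the oracle at all points of a
finite $\nu$-net of $\mathbb B_{R+\gamma M}$. Let $\mathcal G$ be the set of convex
$M$-Lipschitz functions for which all the answers are valid. It contains the true $g$.
We show that a single point has error at most $E:=\delta'\ln(256n/27)$ for every
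function in $\mathcal G$. The method returns such a point, and we let $\nu\to0$.

\emph{Step 1: a joint monotonicity inequality.} Let $g_i\in\mathcal G$,
$y_i\in\mathbb B_R$ and $u_i\in\partial g_i(y_i)$ for finitely many $i$. Let
$\lambda_i$ be weights, and let $\bar y,\bar u$ be the weighted averages. We claim that
\begin{align}\label{eq:joint}
 \sum_i\lambda_i\inner{y_i-\bar y}{u_i}\ge-\delta' .
\end{align}
Let $(x,b,\eps)$ be the answer at a net point $z$ within $\nu$ of
$\bar y+\gamma\bar u$. It is valid for each $g_i$, so
\[
 -\eps\le\sum_i\lambda_i\inner{x-y_i}{b-u_i}
 =\inner{x-\bar y}{b-\bar u}+\sum_i\lambda_i\inner{y_i-\bar y}{u_i}.
\]
The claim follows because
\[
 \inner{x-\bar y}{b-\bar u}\le\frac{\norm{x+\gamma b-\bar y-\gamma\bar u}^2}{4\gamma}
 \le\frac{\norm{x+\gamma b-z}^2+\nu^2}{2\gamma}\le\delta'-\eps .
\]

\emph{Step 2: reduction to $n+1$ functions.} The sets of points with error at most $E$
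are compact and convex. By Helly's theorem, it suffices to treat any $n+1$ functions
$g_0,\dots,g_n\in\mathcal G$. Let $x_i$ minimize $\Phi_i:=f+g_i$. For weight vectors
$\mu,\lambda$, put
\[
 F(\mu,\lambda)=\sum_i\lambda_i\Big(\Phi_i\Big(\sum_l\mu_lx_l\Big)-\Phi_i(x_i)\Big).
\]
This function is finite, closed and convex in $\mu$, and linear in $\lambda$. By the
minimax theorem,
$\min_\mu\max_\lambda F=\max_\lambda\min_\mu F\le\sup_\lambda F(\lambda,\lambda)$. It
remains to prove $F(\lambda,\lambda)\le E$.

Discard the zero weights. We may assume that every $\lambda_i<1$, since otherwise
$F(\lambda,\lambda)=0$. Put $\bar x=\sum_i\lambda_ix_i$,
$y_i(t)=\bar x+t(x_i-\bar x)$ and $t_0=1/(3n)$.

\emph{Step 3: the interval $[t_0,1]$.} The weighted average of the points $y_i(t)$ is
$\bar x$. So the convex function $\sum_i\lambda_if(y_i(t))$ is minimal at $t=0$, and it
is nondecreasing on $[0,1]$. By \eqref{eq:joint}, the derivative of
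$\sum_i\lambda_ig_i(y_i(t))$ is at least $-\delta'/t$ almost everywhere. Hence
\begin{align}\label{eq:far}
 \sum_i\lambda_i\big(\Phi_i(y_i(t_0))-\Phi_i(x_i)\big)\le\delta'\ln(3n).
\end{align}

\emph{Step 4: the interval $[0,t_0]$.} Let $\Gamma^i$ be the Minty gap of $f+g_i$.
Choose $u_l\in\partial g_l(x_l)$ with $-u_l\in\partial f(x_l)$. Let $y\in\dom f$ and
$u\in\partial g_i(y)$. Inequality \eqref{eq:joint} with two equal weights gives
\[
 \inner u{x_l-y}\le4\delta'+\inner{u_l}{x_l-y}\le4\delta'+f(y)-f(x_l).
\]
Thus $\Gamma^i(x_l)\le4\delta'$ for all $i$ and $l$. By convexity,
$\Gamma^i(p_i)\le4\delta'$ for $p_i:=\sum_{l\ne i}\lambda_lx_l/(1-\lambda_i)$. We have
$y_i(t)=p_i+(\lambda_i+t(1-\lambda_i))(x_i-p_i)$. Lemma \ref{lm:gap}(a) and concavity
of the logarithm give
\[
 \sum_i\lambda_i\big(\Phi_i(\bar x)-\Phi_i(y_i(t_0))\big)
 \le4\delta'\sum_i\lambda_i\ln\Big(1+t_0\frac{1-\lambda_i}{\lambda_i}\Big)
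 \le4\delta'\ln(1+nt_0)=4\delta'\ln\frac43 .
\]
Adding \eqref{eq:far} yields $F(\lambda,\lambda)\le E$.
\end{proof}

\subsection{A method with polynomially many oracle calls}

Lemma \ref{lm:gap}(a) bounds the error at a point $(1-s)p+sx^*$ when $p$ has a small
gap and $s$ is not too small. We now use cutting planes to find such a point without
knowing the minimizer $x^*$.

\begin{theorem}[oracle complexity]\label{th:poly}
Assume \emph{(A1)}, \emph{(B1)} and $n<\infty$. There is a deterministic method that
guarantees $\Phi(\hat x)-\Phi^*\le81\,\delta\ln(2n)$ with
\[
 \mathcal O\left(n^2\ln\Big(\frac{4MR}{\delta}\Big)
 \Big\lceil\frac{(R+\gamma M)^2}{\tau}\Big\rceil\right)
\]
calls to the $\tau$-oracle.
\end{theorem}
\begin{proof}
By \eqref{eq:drgap}, for any known $\psi$ as above,
$\lceil(R+\gamma M)^2/\tau\rceil$ calls produce a point $P(\psi)$ with
$\Gamma_\psi(P(\psi))\le2\delta$.

The compact convex set $K_0=\{f\le\min f+2MR\}$ contains every minimizer of $\Phi$, and
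$\Phi\le\Phi^*+4MR$ on $K_0$. Fix a minimizer $x^*$. Then $\Phi\le\Phi^*+\delta$ on
$X:=x^*+\frac{\delta}{4MR}(K_0-x^*)$. We work in the affine hull of $K_0$. Its
dimension $m$ is at most $n$, and we may assume $m\ge1$. The method maintains a convex
body $K$ with $X\subset K\subset K_0$, starting from $K_0$.

\emph{One round.} Let $c$ be the centroid of $K$. Let $(\cdot,\cdot)$ and $|\cdot|$ be
the inner product and norm in which the uniform distribution on $K$ has identity
covariance. By Lemma \ref{lm:kls}, $|x-c|\le2m$ on $K$. Put
\[
 \nu=\frac1{8\sqrt m},\qquad \beta=6\cdot2^{16}m^4\delta,\qquad \psi_0=f+\iota_K .
\]
Let $w_1,\dots,w_m$ be an orthonormal basis for $(\cdot,\cdot)$. For each of the $2m$
test points $c'=c\pm w_i/4$, compute $p=P(\psi_0+\frac\beta2|\cdot-c'|^2)\in K$.

\emph{Case 1: $|p-c'|>\nu$ for some test point.} Let $x\in X$, $t=2^{-10}m^{-3}$,
$y=p+t(x-p)$ and $u\in\partial g(y)$. By convexity,
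\[
 f(p)-f(y)+\inner u{p-y}\ge\frac t{1-t}\big(\Phi(y)-\Phi(x)\big)\ge-\delta .
\]
The gap bound for $p$ therefore gives $\frac\beta2(|p-c'|^2-|y-c'|^2)\le3\delta$.
Expanding, and using $|x-p|\le4m$,
\[
 (p-c',x-p)\ge-\frac{3\delta}{\beta t}-8m^2t=-\nu^2 .
\]
Hence $(p-c',x-c')\ge0$ on $X$. Intersect $K$ with this half-space and start a new
round. By Lemma \ref{lm:bv}, the volume of $K$ is multiplied by at most $0.9$. Since
$K\supset X$, this case occurs at most $10m\ln(4MR/\delta)$ times.

\emph{Case 2: $|p-c'|\le\nu$ for all test points.} The convex hull of the test points
contains the $|\cdot|$-ball of radius $2\nu$ about $c$. Comparing support functions,
the convex hull of the computed points contains the ball of radius $\nu$. Since
$|y-c'|\le4m$ on $K$, each computed point satisfies
\[
 \Gamma_{\psi_0}(p)\le2\delta+8\beta m^2\le\delta/\alpha,\qquad\text{where }
 \alpha:=2^{-22}m^{-6}.
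\]
By convexity, this bound holds on the whole ball of radius $\nu$. The method computes
$p_0=P(\psi_0)$ and returns $\hat x=(1-\alpha)p_0+\alpha c$.

To bound the error, put $\kappa=\nu/(2m)$. The point $q=c-\kappa(x^*-c)$ lies in the
ball of radius $\nu$, and $c=(q+\kappa x^*)/(1+\kappa)$. Therefore
$\hat x=(1-s)p'+sx^*$, where $s=\alpha\kappa/(1+\kappa)$ and $p'$ is a convex
combination of $p_0$ and $q$. The weight of $q$ is $(\alpha-s)/(1-s)\le\alpha$, so
$\Gamma_{\psi_0}(p')\le3\delta$. Since $1/s\le2^{27}m^{15/2}$, Lemma \ref{lm:gap}(a)
gives
\[
 \Phi(\hat x)-\Phi^*\le3\delta\ln(1/s)\le81\,\delta\ln(2n).
\]
Each round evaluates $P$ at most $2m+1$ times, which gives the number of calls.
\end{proof}

\appendix
\section{Auxiliary results}

In both lemmas, $K\subset\R^m$ is a convex body whose uniform distribution has mean
zero and identity covariance.

\begin{lemma}[\cite{KLS}]\label{lm:kls}
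Every point of $K$ has Euclidean norm at most $\sqrt{m(m+2)}$.
\end{lemma}

\begin{lemma}[\cite{BV}]\label{lm:bv}
A half-space that contains a point of norm $t$ contains at least the fraction
$\exp(-1)-t$ of the volume of $K$.
\end{lemma}

\end{document}
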